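# Coefficient Growth and the Separation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding the most violated member of a class of cutting planes is a bilevel program, and Lodi, Ralphs and Woeginger showed that it can be $\Sigma_2^P$-hard. An unrestricted cut can be found by solving polynomially many single-level mixed integer linear programs (MILPs), but its coefficients may be exponentially large. We determine the trade-off between these extremes, up to logarithmic factors in the exponent.

Consider a bounded MILP and a class whose coefficient vectors are integral, are described by a bounded MILP, and have a convex hull of dimension $n$. For every integer $t\ge1$, we give a randomized algorithm that finds a valid inequality whose coefficient vector is integral and lies in $t$ times this hull, and whose violation is at least $t$ times the largest in the class. Up to a polynomial factor, it solves $2^{O(n\log^6 n/t)}$ MILPs of polynomial size. Thus growth $t=n^{1+o(1)}$ removes the second level for all such classes. Growth $n^{1-\varepsilon}$ does not, unless the polynomial hierarchy collapses, even for the rank inequalities of the stable set polytope. When the feasible set is accessible only through optimization, $2^{\Omega(n/t)}$ calls are necessary.

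## 1 Introduction

Our starting point is the *mixed integer linear program* (MILP)

$$\min\{c^\top x\mid x\in\mathcal S\},\qquad \mathcal S=\{x\in\mathcal P\mid x_j\in\mathbb Z\ \ \forall j\in I\},\tag{1}$$

where $\mathcal P=\{x\in\mathbb R^N_+\mid Ax\ge b\}$ and all data are rational. Throughout, $\mathcal P$ is bounded and $\mathcal S$ is nonempty. Given a point $\hat x$, a cutting plane method looks for an inequality $\alpha^\top x\ge\beta$ that is valid for $\mathcal S$ and violated by $\hat x$.

If any inequality will do, polynomially many optimizations over $\mathcal S$ suffice [Grötschel et al., 1988]. The resulting cut has no particular structure, and its coefficients, scaled to integers, may be exponentially large. One therefore usually restricts $\alpha$ to a structured class. Lodi et al. [2014] observed that the *maximally violated valid inequality problem* (MVVIP) for a class is a bilevel program. They proved it $\Sigma_2^P$-hard for the strengthened generalized subtour elimination constraints (GSECs) of the Capacitated Vehicle Routing Problem (CVRP). Insisting on structure can thus raise separation by a level of the polynomial hierarchy.

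In this paper, we ask how much structure must be given up to avoid this. We keep every convex property of the normalized coefficient vectors, and we keep the full normalized violation. We only allow the integer coefficients to grow by a factor $t$. Our main result is that about $2^{n/t}$ single-level programs then suffice, up to logarithmic factors in the exponent, where $n$ is the dimension of the class. The difficulty of computing the right-hand sides of the class plays no role. Three lower bounds show that the result is close to best possible.

### 1.1 Counting Single-Level Programs

A *MILP oracle* solves a given MILP at unit cost. Up to polynomial factors, it is the same as an oracle for *NP*, and we use it for arbitrary *NP* queries. If a $\Sigma_2^P$-hard problem can be solved in randomized polynomial time with this oracle, then $\Sigma_2^P\subseteq BPP^{NP}$. The polynomial hierarchy then collapses to its third level, by the relativized theorem of Karp and Lipton [1980].

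One of our results uses a quantitative assumption about the following problem, which is $\Sigma_2^P$-complete [Stockmeyer, 1977].

**Problem:** $\exists\forall$-SAT

**Instance:** A Boolean circuit $\phi(u,z)$ with $u\in\{0,1\}^m$.

**Question:** Is there a $u$ such that $\phi(u,z)=1$ for all $z$?

By the *second-level exponential time hypothesis* we mean that, for some $\gamma>0$, no randomized algorithm with a MILP oracle solves this problem in time $2^{\gamma m}|\phi|^{O(1)}$.

### 1.2 Lattice Points in Implicit Polytopes

The MVVIP is an integer program in $\alpha$ with one constraint for each extreme point of $\operatorname{conv}\mathcal S$. Integer programs with implicit constraints can require $2^n$ of them to be generated; see Doignon [1973] and Basu and Oertel [2017]. Rounding a scaled continuous solution is not an adequate substitute. Even for binary programs it can lose violation of order $N$, while the violation to be detected may be exponentially small.

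The value $t\approx n$ is suggested by the flatness theorem. A convex body without lattice points has lattice width $O(n\log^2 n)$ [Reis and Rothvoss, 2023], and a linear bound appears in a recent preprint [arXiv:2612.28987]. If $t$ exceeds this bound, a body that misses $\frac1t\mathbb Z^n$ meets at most one lattice hyperplane in some direction. This does not say how to find a cut efficiently. For smaller $t$, it leaves a choice among several hyperplanes in each of up to $n$ rounds.

We branch instead on the lattice points of a projection, following the extension by Dadush [2012] of the method of Lenstra [1983]. Splitting a lattice at a dense sublattice and rounding with discrete Gaussians are techniques from Dadush and Regev [2016] and Regev and Stephens-Davidowitz [2024]. Halving the dimension repeatedly comes from Reis and Rothvoss [2023]. The geometric estimates are those of Bizeul and Klartag [2025], who noted their relevance to flatness. Integer programming algorithms of this type spend exponential time in the dimension $k$ of a projection. Our contribution is to find, in polynomial time with a MILP oracle, a projection with only $2^{O(k\log^6n/t)}$ lattice points, and to list these points in comparable time.

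### 1.3 Overview

Section 2 defines the problem and states the general trade-off. Section 3 applies it to GSECs and other classes, and states the hardness results for rank inequalities. Section 4 contains the algorithm, Section 5 the hardness proofs, and Section 6 some open questions.

## 2 The Dilated Separation Problem

### 2.1 Templates

A *template* is a nonempty set $\mathcal A\subseteq\mathbb Z^N$ of admissible coefficient vectors, given as a projection of the feasible set of a bounded MILP. Let

$$n=\max\{1,\dim\operatorname{conv}\mathcal A\},\qquad \lambda=\lceil\log_2 2n\rceil.$$

For a rational point $\hat x$, define

$$\beta(\alpha)=\min_{x\in\mathcal S}\alpha^\top x,\qquad v(\alpha)=\beta(\alpha)-\alpha^\top\hat x,\qquad v^*=\max_{\alpha\in\mathcal A}v(\alpha).\tag{2}$$

Since $\beta(\alpha)$ is the strongest valid right-hand side, no valid inequality with coefficient vector in $\mathcal A$ is violated by more than $v^*$.

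**Definition 1** *For an integer $t\ge1$, the* $t$-dilated MVVIP *is to find an inequality $(\alpha,\beta)$, valid for $\mathcal S$, such that*

$$\alpha\in\mathbb Z^N\cap t\operatorname{conv}\mathcal A\qquad\text{and}\qquad\beta-\alpha^\top\hat x\ge t\,v^*.$$

A solution always exists, because an optimal member of the class can be multiplied by $t$. For $t=1$ and a template of binary vectors, this is the MVVIP with strongest right-hand sides. For larger $t$, the vector $\alpha/t$ need not belong to $\mathcal A$. It does satisfy every sign restriction, norm bound and linear relation that holds on $\mathcal A$.

### 2.2 The Trade-off

Let $L$ be the encoding length of (1), the template, $\hat x$ and $t$.

**Theorem 1** *A randomized algorithm with a MILP oracle solves the $t$-dilated MVVIP with probability at least $1-\eta$ in time*

$$2^{O(n\lambda^6/t)}\cdot\operatorname{poly}(L,\log(1/\eta)).$$

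*Every oracle query has size $\operatorname{poly}(L,\log(1/\eta))$. Apart from a bound on its encoding length, the set $\mathcal S$ is accessed only through linear optimization.*

The time is polynomial for $t\ge n\lambda^5$. The first factor is already subexponential in $n$ for $t=\lambda^7$. We prove the theorem in Section 4 and first record a consequence for the closure bound

$$z_{\mathcal A}=\min\{c^\top x\mid x\in\mathcal P,\ \alpha^\top x\ge\beta(\alpha)\ \ \forall\alpha\in\mathcal A\}.$$

**Corollary 1** *Within the time and error bounds of Theorem 1, one can find polynomially many valid inequalities with coefficient vectors in $\mathbb Z^N\cap t\operatorname{conv}\mathcal A$ whose addition to $\mathcal P$ gives a linear programming bound of at least $z_{\mathcal A}$.*

**Proof.** For a rational $\zeta$, apply the ellipsoid method to the system consisting of $x\in\mathcal P$, $c^\top x\le\zeta$, and all inequalities $(\alpha,\beta(\alpha))$ with $\alpha\in\mathbb Z^N\cap t\operatorname{conv}\mathcal A$. Use Theorem 1 to separate the last group.

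If it ever returns an inequality that is not violated, then $v^*\le0$ at the current point, so $z_{\mathcal A}\le\zeta$. Otherwise the method declares infeasibility. Its run is also a correct run for the subsystem of inequalities it generated, so these give a bound greater than $\zeta$. All bounds involved are rationals of polynomial size, and bisection on $\zeta$ completes the proof. ■

The exponent $n/t$ is necessary.

**Theorem 2** *Let $t,k\ge1$, $n=4tk+1$ and $\mathcal A=\{0,1\}^n$. Suppose a randomized algorithm accesses an unknown set $\mathcal S\subseteq\{0,1\}^n$ only through linear optimization and solves the $t$-dilated MVVIP with probability at least $2/3$. Then it makes at least $2^k/3$ calls in the worst case.*

**Proof.** Put $p=2tk$ and index the variables by $0,\dots,2p$. Let $\hat x_0=1/2$ and $\hat x_j=1/(4k)$ for $j\ge1$. Let $\mathcal S_0$ consist of the binary vectors with $x_0=1$ or $\sum_{j\ge1}x_j\ge p$.

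For $\mathcal S_0$, every $\alpha\in\{0,\dots,t\}^n$ has $v(\alpha)\le0$. Indeed, if at most $p$ of $\alpha_1,\dots,\alpha_{2p}$ are positive, then $\beta(\alpha)=0$. Otherwise $\alpha^\top\hat x\ge\alpha_0/2+t/2\ge\alpha_0\ge\beta(\alpha)$.

For a random $k$-subset $T$ of $\{1,\dots,2p\}$, let

$$\mathcal S_T=\Big\{x\in\mathcal S_0\ \Big|\ x_0+\sum_{j\in T}x_j\ge1\Big\}.$$

Here $v^*\ge1/4$, so the algorithm distinguishes $\mathcal S_T$ from $\mathcal S_0$ with advantage at least $1/3$. Let the oracle for $\mathcal S_T$ repeat the answer for $\mathcal S_0$ whenever that answer is feasible. A point of $\mathcal S_0$ with $x_0=0$ has at most $p$ other zeros, so it lies outside $\mathcal S_T$ with probability at most $2^{-k}$. Hence $q$ calls give advantage at most $q2^{-k}$. ■

## 3 Examples

### 3.1 Capacity Constraints in Vehicle Routing

The strengthened GSECs have binary coefficients on nonnegative edge variables. Raising $\alpha_e$ on an edge with $\hat x_e=0$ cannot decrease $v(\alpha)$. We may therefore take

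$$\mathcal A=\{\alpha\in\{0,1\}^E\mid \alpha_e=1\text{ whenever }\hat x_e=0\},$$

for which $n$ is the size of the support of $\hat x$.

**Corollary 2** *Consider a feasible CVRP instance and a point $\hat x$ with $n\ge1$ nonzero entries, and let $t=n\lambda^5$. In randomized polynomial time with a MILP oracle, one can find a valid inequality with coefficients in $\{0,\dots,t\}$ whose violation is at least $t$ times that of every strengthened GSEC.*

The same guarantee holds against every valid inequality $\alpha^\top x\ge\beta$ with binary $\alpha$. This includes the stronger capacity constraints of Cornuéjols and Harche [1993].

### 3.2 Rank Inequalities for Stable Sets

For a graph $G=(V,E)$ and $W\subseteq V$, the *rank inequality* bounds $\sum_{i\in W}x_i$ by the stability number of $G[W]$. Coniglio and Gualandi [2022] study these inequalities by bilevel programming. They prove $\Sigma_2^P$-hardness for a variant of separation in which the right-hand side is prescribed. We prove hardness for separation itself, with an almost linear gap in the coefficients.

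**Theorem 3** *Fix $0<\varepsilon<1$. Given a graph $G=(V,E)$ and a point $\hat x\in[0,1]^V$ satisfying its edge constraints, it is $\Sigma_2^P$-hard to distinguish the following cases.*

*(i) The point $\hat x$ violates a rank inequality by at least $1/16$.*

*(ii) The point $\hat x$ satisfies every inequality valid for the stable set polytope whose coefficients are integers of absolute value at most $|V|^{1-\varepsilon}$.*

Deciding whether some rank inequality is violated is clearly in $\Sigma_2^P$, so it is $\Sigma_2^P$-complete.

**Corollary 3** *Unless the polynomial hierarchy collapses, the $t$-dilated MVVIP with $t=\lfloor n^{1-\varepsilon}\rfloor$ cannot be solved in randomized polynomial time with a MILP oracle.*

**Proof.** Take $\mathcal A=\{-1,0\}^V$. A solution has positive violation in case (i) and nonpositive violation in case (ii). ■

The intermediate range of Theorem 1 is also nearly tight on explicit instances.

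**Theorem 4** *Fix a rational $a\in[0,1)$ and assume the second-level exponential time hypothesis. No randomized algorithm with a MILP oracle solves the $t$-dilated MVVIP with $t=\lfloor n^a\rfloor$ in time $2^{o(n/t)}L^{O(1)}$. This holds even for stable set problems and templates consisting of rank inequalities.*

Both theorems are proved in Section 5.

### 3.3 Other Templates

Taking $\mathcal A=\{-M,\dots,M\}^N$ treats all classes with integer coefficients bounded by $M$ at once. By Corollary 1, polynomially many MILPs yield, with high probability, a bound at least as strong as their common closure. The cuts used have coefficients of size $O(MN\log^5 2N)$.

Theorem 1 also covers zero-sum bilevel programs $\max_{\alpha\in\mathcal A}\min_{x\in\mathcal S}\alpha^\top Hx$ with rational $H$. To see this, add continuous variables equal to a translate of $Hx$. The theorem then finds a decision in $\operatorname{conv}\mathcal A$ with denominator $t$ that is at least as good as every decision in $\mathcal A$.

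## 4 Proof of Theorem 1

Call a rational polytope *accessible* if it is given by a separation oracle and a bound on the encoding length of each inequality in some description of it. In this section, "polynomial" means polynomial in this bound, the ambient dimension, $n$, $\log t$ and $\log(1/\eta)$. The section is devoted to the following result.

**Theorem 5** *Let $Q\subseteq\mathbb R^N$ be an accessible polytope of dimension at most $n$. With probability at least $1-\eta$, a randomized algorithm with a MILP oracle either finds a point of $Q\cap\frac1t\mathbb Z^N$ or correctly asserts that $Q\cap\mathbb Z^N=\emptyset$. It takes $2^{O(n\lambda^6/t)}$ times polynomial time, and its queries have polynomial size.*

### 4.1 Tools

We equip $\mathbb R^d$, $d\le n$, with various inner products $\langle\cdot,\cdot\rangle$. The norm $|\cdot|$, the standard Gaussian vector $g$, lattice determinants and dual lattices $\Gamma^*$ refer to the current one. The letters $C,C_0,C_1,\dots$ denote absolute integer constants. Write

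$$w(K)=\mathbb E\max_{x\in K}\langle g,x\rangle,\qquad \|x\|_K=\min\{r\ge0\mid x\in rK\},\qquad\rho_s(X)=\sum_{x\in X}e^{-\pi|x|^2/s^2}.$$

We use five known facts.

**(F1)** Suppose the uniform distribution on a convex body $K\subseteq\mathbb R^d$ has mean zero and identity covariance. Then $K$ contains the unit ball and lies in the ball of radius $d+1$. Moreover, $w(K)\le Cd\lambda^2$ and $\mathbb E\|g\|_K\le C\lambda$. See (10), (11) and Corollary 1.7 of Bizeul and Klartag [2025]. The bound on $w$ is due to Milman [2015].

**(F2)** If every sublattice of $\Gamma$ has determinant at least 1, then $\rho_{1/(C_0\lambda)}(\Gamma)\le3/2$. This is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [2024].

**(F3)** For $y\in\operatorname{span}\Gamma$ we have $\rho_s(\Gamma+y)\le\rho_s(\Gamma)$. If $\rho_{1/s}(\Gamma^*)\le3/2$, any two of the values $\rho_s(\Gamma+y)$ differ by a factor of at most 3. Both statements follow from Poisson summation [Banaszczyk, 1993].

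**(F4)** Suppose a random vector $X$ satisfies $\Pr(|\langle X,u\rangle|\ge\xi)\le6e^{-\pi\xi^2/s^2}$ for all unit vectors $u$ and all $\xi>0$. Then $\mathbb E\max_{u\in T}\langle X,u\rangle\le Cs\,w(T)$ for every compact $T$ containing 0. This is Talagrand's comparison theorem; see Vershynin [2018, Sections 8.5–8.6].

**(F5)** For accessible polytopes, separation and optimization are polynomially equivalent. In particular, intersections and rational linear images are accessible. Vertices, affine hulls and approximate nearest points can be computed in polynomial time [Grötschel et al., 1988]. A full-dimensional accessible polytope can be sampled with error $\eta$ in polynomial time [Lovász and Vempala, 2006]. With an *NP* oracle, one can sample almost uniformly from the witnesses of an *NP* relation in polynomial time [Jerrum et al., 1986].

A *frame* for a convex body $K\subseteq\mathbb R^d$ consists of an inner product with rational Gram matrix and a rational point $a$, subject to two conditions. The uniform distribution on $K$ has variance between $1/2$ and $2$ in every unit direction, and its mean is within distance $1/4$ of $a$.

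**Lemma 1** *In any frame, $\operatorname{diam}K\le3(d+1)$, $w(K)\le Cd\lambda^2$ and $\mathbb E\|g\|_{K-a}\le C\lambda$. A frame for a full-dimensional accessible polytope can be found in polynomial time with probability $1-\eta$.*

**Proof.** Let $\bar a$ be the mean. Then $K-\bar a$ is the image of a body as in (F1) under a map with singular values in $[1/\sqrt2,\sqrt2]$. The Gaussian expectation of a convex function is monotone in the covariance. So the bounds of (F1) hold for $K-\bar a$ up to a factor $\sqrt2$.

In particular $2a-\bar a\in K$. Convexity gives $K-a\supseteq\frac12(K-\bar a)$, which proves the third bound. Finally, (F1) and Hoeffding's inequality show that the empirical mean and inverse covariance of polynomially many samples form a frame. ■

### 4.2 Splitting, Rounding and Listing

The first two lemmas of this subsection adapt arguments from the work cited in Section 1.2.

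**Lemma 2** *Let $\sigma>0$, and let $\Gamma$ minimize $\det\Gamma/\sigma^{\operatorname{rank}\Gamma}$ over the sublattices of $\mathbb Z^d$, where $\det\{0\}=1$. Let $U=\operatorname{span}\Gamma$, and let $\Lambda$ be the orthogonal projection of $\mathbb Z^d$ onto $U^\perp$. Then $\Gamma=\mathbb Z^d\cap U$, $\det\Lambda\ge\sigma^{\operatorname{rank}\Lambda}$, and*

$$\rho_{\sigma/(C_0\lambda)}(\Lambda)\le3/2,\qquad\rho_{1/(C_0\lambda\sigma)}(\Gamma^*)\le3/2.$$

**Proof.** If $\Gamma\ne\mathbb Z^d\cap U$, the latter lattice has the same rank and a smaller determinant, contradicting minimality.

A sublattice $\Lambda'\subseteq\Lambda$ of rank $j$ has a preimage in $\mathbb Z^d$ of rank $\operatorname{rank}\Gamma+j$ and determinant $\det\Gamma\det\Lambda'$. Minimality gives $\det\Lambda'\ge\sigma^j$.

For a primitive sublattice $\Gamma'\subseteq\Gamma^*$ of rank $j$, the lattice $\Gamma\cap(\Gamma')^\perp$ has rank $\operatorname{rank}\Gamma-j$ and determinant $\det\Gamma\det\Gamma'$. Minimality gives $\det\Gamma'\ge\sigma^{-j}$, and the same bound follows for nonprimitive sublattices. Now apply (F2) to $\Lambda/\sigma$ and $\sigma\Gamma^*$. ■

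**Lemma 3** *Fix a frame for $K$. Let $\Gamma$ be a lattice with span $U$ and $\rho_{1/s}(\Gamma^*)\le3/2$, and let $y\in U$. Draw $X$ from $\Gamma+y$ with probability proportional to $e^{-\pi|X|^2/s^2}$. Then $X$ satisfies the tail bound in (F4), and $\mathbb E\|X\|_{K-a}\le C_1\lambda s$.*

**Proof.** For $u\in U$, completing the square and using (F3) gives

$$\mathbb E\,e^{2\pi\langle X,u\rangle}=e^{\pi s^2|u|^2}\frac{\rho_s(\Gamma+y-s^2u)}{\rho_s(\Gamma+y)}\le3e^{\pi s^2|u|^2}.$$

By projecting $u$ onto $U$, the upper bound extends to all $u$. Markov's inequality yields the tail bound. Apply (F4) to the polar $T$ of $K-a$, for which $w(T)=\mathbb E\|g\|_{K-a}\le C\lambda$. ■

The next lemma controls the branching. Its count has no polynomial prefactor, which matters because counts multiply along the search tree.

**Lemma 4** *Suppose $\mathbb R^k$ has an inner product with rational Gram matrix for which $\rho_1(\mathbb Z^k)\le3/2$. Let $K$ be a nonempty accessible polytope with $w(K)\le\omega$, where $\omega>0$ is given. Then*

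$$|K\cap\mathbb Z^k|\le e^{156\omega}.$$

*With a MILP oracle, these points can be listed with probability $1-\eta$ in $e^{O(\omega)}$ times polynomial time. The queries have size polynomial in $\omega$ and the data.*

**Proof.** A segment of length $r$ has $w=r/\sqrt{2\pi}$, so $\operatorname{diam}K\le\sqrt{2\pi}\,\omega$. Put

$$m=\lceil\omega\rceil,\qquad J=\lceil\log_2(3\sqrt m)\rceil,\qquad r_j=2^{J-j}\sqrt m,\qquad\mu_j=r_j^2/(8m).$$

Start at any $x_0\in K$. For $j=0,\dots,J-1$, let $x_{j+1}$ be the point of $K$ nearest to $x_j+\mu_jg_j$, where the $g_j$ are independent standard Gaussians. We claim that every $z\in K$ satisfies

$$\Pr\big(|x_J-z|\le\sqrt m\big)\ge e^{-26m}.\tag{3}$$

We have $|x_0-z|\le3m\le r_0$. Suppose $|x_j-z|\le r_j$, and put $h=(x_j-z)/\mu_j$, so that $|h|\le8m/r_j$. By Markov's inequality, the set

$$\Omega=\{u\mid\max_{x\in K}\langle u,x-z\rangle\le2m\}$$

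has Gaussian measure at least $1/2$. We shift this set, as in Talagrand's proof of the dual Sudakov inequality. A change of variables and the Cauchy–Schwarz inequality give

$$\tfrac12\le\mathbb E\big[\mathbf 1_{g+h\in\Omega}\,e^{-\langle g,h\rangle-|h|^2/2}\big]\le\Pr(g+h\in\Omega)^{1/2}e^{|h|^2/2}.$$

Thus $g_j+h\in\Omega$ with probability at least $\frac14e^{-64m^2/r_j^2}$. The point being projected is $z+\mu_j(g_j+h)$. In this event, the optimality condition for the nearest point gives

$$|x_{j+1}-z|^2\le\mu_j\langle g_j+h,x_{j+1}-z\rangle\le2m\mu_j=r_{j+1}^2.$$

All $J$ steps succeed with probability at least $4^{-J}e^{-64m/3}$. Since $4^J\le36m\le e^{4m}$, this proves (3).

By (F3), a ball of radius $2\sqrt m$ contains at most $\frac32e^{4\pi m}\le e^{13m}$ lattice points. Summing (3) over $z\in K\cap\mathbb Z^k$ therefore gives $|K\cap\mathbb Z^k|\le e^{39m}$. If $\omega>1/4$, then $m\le4\omega$ and the count follows. If $\omega\le1/4$, then $\operatorname{diam}K<0.63$. Every nonzero lattice vector $u$ satisfies $2e^{-\pi|u|^2}\le1/2$, hence $|u|>0.66$. So $K$ contains at most one lattice point.

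To list the points, simulate the walk numerically. The nearest point map is nonexpansive, so polynomial precision gives the endpoint within distance 1, except with probability $\frac12e^{-26m}$. Enumerate the lattice points within distance $2\sqrt m$ of the computed endpoint by prefix search with the oracle. This takes polynomially many queries per point. Keep the points that lie in $K$. By (3) and a union bound, $O(e^{26m}(m+\log(1/\eta)))$ repetitions find them all with probability $1-\eta$. ■

### 4.3 Round or Branch

**Lemma 5** *There is a constant $C_2$ for which the following holds with $\kappa=C_2\lambda^6/t$. Let $B\subseteq\mathbb R^d$ be a full-dimensional accessible polytope, $1\le d\le n$. In polynomial time with a MILP oracle, and with probability $1-\eta$, one can find either*

*(a) a point of $B\cap\frac1t\mathbb Z^d$, or*

*(b) an integer matrix $\Pi$ mapping $\mathbb Z^d$ onto $\mathbb Z^k$, $k\ge1$, and an inner product on $\mathbb R^k$ with $\rho_1(\mathbb Z^k)\le3/2$ and $w(\Pi B)\le\kappa k$.*

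**Proof.** Set

$$s=\frac{t}{2C_1\lambda^2},\qquad\sigma=\frac{s}{C_0\lambda},\qquad s'=\frac{\sigma}{C_0\lambda}.$$

*Construction.* Start with $d_0=d$ and the identity matrix $\Pi_0$. Given $\Pi_i$ mapping $\mathbb Z^d$ onto $\mathbb Z^{d_i}$, with $d_i\ge1$, compute a frame for $K_i=\Pi_iB$ and call its point $a_i$. In this frame, find $\Gamma_i$, $U_i$ and $\Lambda_i$ as in Lemma 2. Choose a surjection $\Phi_i:\mathbb Z^{d_i}\to\mathbb Z^{d_{i+1}}$ with kernel $\Gamma_i$, and put $\Pi_{i+1}=\Phi_i\Pi_i$. Stop if $d_{i+1}\ge d_i/2$ or $d_{i+1}=0$.

*Branching.* Suppose we stop with $k=d_{i+1}\ge d_i/2$. The map $\Phi_i$ identifies $U_i^\perp$ with $\mathbb R^k$. It carries $\Lambda_i$ to $\mathbb Z^k$ and the orthogonal projection of $K_i$ to $\Pi_{i+1}B$. Transport the norm $|\cdot|/s'$ along this identification. Lemma 2 gives $\rho_1(\mathbb Z^k)\le3/2$. Orthogonal projection does not increase $w$, so Lemma 1 gives

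$$w(\Pi_{i+1}B)\le Cd_i\lambda^2/s'\le4CC_1C_0^2\,k\lambda^6/t.$$

This is outcome (b).

*Rounding.* Otherwise we reach $d_\ell=0$. The dimension has been at least halved in each step, so $\ell\le\lambda$. Put $\tau=t/\ell$. Choose $b_i\in B$ with $\Pi_ib_i=a_i$, and let

$$y=\tau(b_0+\dots+b_{\ell-1}).$$

For $i=\ell-1,\dots,0$ in turn, we change $b_i$ within $B$ so that $\Pi_iy$ becomes integral.

Before step $i$, the vector $\Pi_{i+1}y$ is integral; for $i=\ell-1$ this is vacuous. Since $\Phi_i$ is surjective on the lattices, the set

$$\{X\in U_i\mid\Pi_iy+X\in\mathbb Z^{d_i}\}$$

is a coset of $\Gamma_i$. Lemma 2 gives $\rho_{1/s}(\Gamma_i^*)\le3/2$, so we may draw $X$ from this coset as in Lemma 3. Then $\mathbb E\|X\|_{K_i-a_i}\le t/(2\lambda)\le\tau/2$. Hence $a_i+X/\tau\in K_i$ with probability at least $1/2$.

Repeat the draw until this holds, and replace $b_i$ by a point of $B$ with image $a_i+X/\tau$. This adds $X$ to $\Pi_iy$ and makes it integral. After step 0 we have $y\in\mathbb Z^d$, and $y/t$ is the average of the points $b_i\in B$. This is outcome (a).

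*Implementation.* Four points remain to be checked.

First, the matrices $\Pi_i$ can be kept of uniformly polynomial size. The polytope $B$ contains a ball, in the standard norm $\|\cdot\|_2$, of radius $r\ge2^{-\text{poly}}$. Let $f$ be a linear functional of norm 1 in the $i$th frame. Its range on $K_i$ has length at most $3(n+1)$ and at least $2r\|f\Pi_i\|_2$. The rows of $\Phi_i$ form a basis of $\Lambda_i^*$, whose determinant is at most $\sigma^{-d_{i+1}}$. So the integer lattice generated by the rows of $\Pi_{i+1}$ has standard determinant at most

$$\big(3(n+1)/(2r\sigma)\big)^{d_{i+1}}.$$

This bound does not depend on the sizes of earlier matrices. Choosing the basis of $\mathbb Z^{d_{i+1}}$ so that these rows are LLL-reduced gives entries of polynomial size.

Second, $\Gamma_i$ can be found with the oracle. Comparison with $\{0\}$ shows that a minimizer has $\det\Gamma_i\le\sigma^{\operatorname{rank}\Gamma_i}$. Its standard determinant is therefore at most $2^{\text{poly}}$, so it has a basis of polynomial size. The squared objective is a rational number computable from that basis. Bisection and prefix search find an exact minimizer.

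Third, $X$ can be sampled accurately enough. By the tail bound, restricting to $|X|\le10sd_i$ discards less than one percent of the mass. On the remaining points, the weights can be scaled and approximated within one percent by integers $W(X)$ of polynomial size. Use (F5) to sample a pair $(X,j)$ with $1\le j\le W(X)$ almost uniformly. Each draw then succeeds with probability at least $1/3$, and success can be tested by (F5).

Fourth, choose each $b_i$ as a vertex of the relevant fiber of $B$. By Cramer's rule, each replacement multiplies the common denominator of the $b_i$ by at most $2^{\text{poly}}$. ■

### 4.4 Completing the Proofs

**Proof of Theorem 5.** Choose $R\le2^{\text{poly}}$ with $Q\subseteq[-R,R]^N$. We build a search tree whose nodes are rational affine subspaces $F$, starting with $F=\mathbb R^N$. At a node, repeat the two replacements

$$F\leftarrow\operatorname{aff}(Q\cap F),\qquad F\leftarrow\operatorname{aff}(F\cap\mathbb Z^N\cap[-R,R]^N)$$

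until neither changes $F$. The first uses (F5). For the second, ask the oracle for successive affinely independent integer points.

Each change lowers the dimension and preserves $Q\cap F\cap\mathbb Z^N$. After the second replacement, $F$ is spanned by integer points of the box. Its encoding length therefore does not grow with the depth of the tree.

If $F$ is empty, close the node. If $F$ is a point, it is an integer point of $Q$, and we return it. Otherwise identify $F\cap\mathbb Z^N$ with $\mathbb Z^d$ by an integer affine map, where $1\le d\le n$. Then $Q\cap F$ becomes a full-dimensional polytope $B$, to which we apply Lemma 5.

Outcome (a) gives a point of $Q\cap\frac1t\mathbb Z^N$, which we return. In outcome (b), list $\Pi B\cap\mathbb Z^k$ by Lemma 4 and create a child $\Pi^{-1}(z)$ for each listed point $z$. Every integer point of $Q\cap F$ lies in some child. So if the search ends without a point, then $Q\cap\mathbb Z^N=\emptyset$.

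A branching that lowers the dimension by $k$ creates at most $e^{156\kappa k}$ children. By induction, the tree has at most $e^{156\kappa n}$ leaves, and its depth is at most $n$. Each node takes $e^{O(\kappa n)}$ times polynomial time, which gives the stated bound. There are at most $2^{\text{poly}}$ nodes, so a union bound over the errors of the subroutines costs only a polynomial factor. We abort if the time or size bounds are exceeded. ■

**Proof of Theorem 1.** For a rational $\delta$, let

$$Q_\delta=\{\alpha\in\operatorname{conv}\mathcal A\mid\alpha^\top(x-\hat x)\ge\delta\ \ \forall x\in\mathcal S\}.$$

This polytope has dimension at most $n$ and is accessible with the MILP oracle. Indeed, we can optimize, and hence separate, over $\operatorname{conv}\mathcal A$. The other constraints are separated by finding an extreme point of $\operatorname{conv}\mathcal S$ that minimizes $\alpha^\top x$.

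Choose $D\le2^{\operatorname{poly}(L)}$ such that $|v|<D$ on $\mathcal A$ and $v(\alpha)$ has denominator at most $D$ for every integral $\alpha$. We maintain numbers $\delta^-<\delta^+$ and a vector $\alpha\in\mathbb Z^N\cap t\operatorname{conv}\mathcal A$ with

$$v(\alpha)/t\ge\delta^-,\qquad v^*<\delta^+.$$

Initially $\delta^\pm=\pm D$, and $\alpha$ is $t$ times any member of $\mathcal A$.

Apply Theorem 5 to $Q_\delta$ at the midpoint $\delta$. If it returns a point, let $\alpha$ be $t$ times that point and set $\delta^-=\delta$. Otherwise no member of $\mathcal A$ lies in $Q_\delta$, and we set $\delta^+=\delta$.

After polynomially many steps, $\delta^+-\delta^-<1/(tD^2)$. The numbers $v(\alpha)/t$ and $v^*$ are either equal or differ by at least $1/(tD^2)$. Hence $v(\alpha)\ge tv^*$, and we return $(\alpha,\beta(\alpha))$. ■

## 5 Proofs of Theorems 3 and 4

We first pass from a monotone set system to a stable set polytope. We then build the set system from $\exists\forall$-SAT. The second step adapts the use of dispersers by Umans [1999] and Ta-Shma et al. [2007] to create gaps for $\Sigma_2^P$ minimization problems.

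**Lemma 6** *Let $\mathcal R$ be a family of subsets of a finite set $J$, closed under taking subsets. Let $\psi(e,e')$ be a 3-CNF formula with nonempty clauses such that $e\in\{0,1\}^J$ extends to a satisfying assignment exactly when $\{j\mid e_j=0\}\in\mathcal R$. Let $k,M\ge1$ be integers.*

*In polynomial time one can construct a graph with $O(|\psi|+|J|)$ vertices, among them vertices $y_j$ for $j\in J$, and a point $\hat x\in[0,1]^V$ satisfying its edge constraints, with the following properties.*

*(i) If $T\notin\mathcal R$ and $|T|\le k$, then $\hat x$ violates the rank inequality of $V\setminus\{y_j\mid j\in T\}$ by at least $1/16$.*

*(ii) If $\mathcal R$ contains all sets of size less than $2kM$, then $\hat x$ satisfies every valid inequality with integer coefficients of absolute value at most $M$.*

**Proof.** Add to $\psi$ a clause $\neg e_j\vee y_j$, with a new variable $y_j$, for each $j\in J$. The enlarged formula has a satisfying assignment with $y_j=0$ for all $j\in T$ exactly when $T\in\mathcal R$. Let $\mu$ be its number of clauses.

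For each clause, create a clique with one vertex per literal and one *spare* vertex. Join vertices that represent complementary literals. Add an *apex* adjacent to all spare vertices. The variable $y_j$ occurs once, and we give its vertex the same name.

Let $\hat x$ equal $1/(16k)$ on each $y_j$, and $1/8$ on the apex and on all other literal vertices. Each spare vertex takes the value that makes its clique sum to 1. This value lies in $[5/8,7/8]$, so the edge constraints hold.

A stable set of size $\mu+1$ contains the apex and one literal vertex from each clause. If it avoids $y_j$ for all $j\in T$, then $T\in\mathcal R$. In case (i), the stated vertex set therefore has stability number at most $\mu$. Its $\hat x$-weight is at least $\mu+1/8-1/16$, which proves (i).

For (ii), let $\xi$ assign values in $[0,1/6]$ to the literal vertices. Extend $\xi$ to a point $p(\xi)$ with apex value 0 and all clause sums equal to 1. We claim that $p(\xi)$ lies in the stable set polytope. Choose a uniformly random truth assignment. Independently, let each clause nominate at most one literal, choosing literal $l$ with probability $2\xi_l$. Take the nominated literal if it is true, and take the spare vertex in all other cases. This gives a random stable set with mean $p(\xi)$.

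Now let $\alpha^\top x\le\beta$ be valid, with $\alpha$ integral and $\|\alpha\|_\infty\le M$. Let $T$ be the set of those $j$ for which $y_j$ has a smaller coefficient than the spare vertex of its clause. Obtain $x'$ from $\hat x$ by moving weight between these two vertices, so that $y_j$ has value 0 for $j\in T$ and $1/8$ for $j\notin T$. Since $\alpha$ is integral,

$$\alpha^\top x'\ge\alpha^\top\hat x+\frac{|T|}{16k}.\tag{4}$$

If $|T|\ge2kM$, set the apex coordinate of $x'$ to zero. This gives a point $p(\xi)$ and lowers the left side of (4) by at most $M/8$. Hence $\beta\ge\alpha^\top\hat x$.

If $|T|<2kM$, then $T\in\mathcal R$. So there is a stable set, with incidence vector $\chi$, that consists of the apex and one literal per clause and avoids $y_j$ for $j\in T$. Then $x'=\frac18\chi+\frac78p(\xi)$ for some $\xi$ with entries in $\{0,1/7\}$. Thus $\beta\ge\alpha^\top x'\ge\alpha^\top\hat x$. ■

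Now consider an instance $\phi$ of $\exists\forall$-SAT, and divide $u\in\{0,1\}^m$ into $r$ blocks of equal length. A *prefix of level $i$* is an assignment to the first $i$ blocks. We will assign a set $\Delta(p)\subseteq J$ of size at most $k/r$ to each prefix $p$ of positive level. For a suitable integer $H$, these sets will have the following property.

$(\ast)$ If $T\subseteq J$ and $|T|<2kM$, then at each level fewer than $H$ prefixes $p$ satisfy $\Delta(p)\subseteq T$.

Given $T$, call a prefix *alive* if $T$ contains its set and the sets of all its shorter nonempty prefixes. Let $\mathcal R$ consist of those $T$ for which fewer than $H$ prefixes are alive at each level, and every alive $u\in\{0,1\}^m$ has some $z$ with $\phi(u,z)=0$. This family is closed under taking subsets.

Suppose the answer to $\phi$ is YES, with witness $u$. The union of the sets $\Delta(p)$ over the $r$ prefixes of $u$ has size at most $k$ and is not in $\mathcal R$. Suppose instead that the answer is NO. Then $(\ast)$ shows that $\mathcal R$ contains every set of size less than $2kM$. These are the two cases of Lemma 6.

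Membership in $\mathcal R$ can be verified nondeterministically. Generate the alive prefixes level by level, testing at most $H2^{m/r}$ candidates per level and rejecting if $H$ survive. Then guess a $z$ for each surviving $u$. It remains to choose $\Delta$.

**Proof of Theorem 3.** We may assume that $\varepsilon$ is rational. By adding dummy variables, we may also assume that $m$ is large and $\phi$ has $O(m)$ gates. Let $r=m$ and $H=m^c\le2^m$, for an integer constant $c$ to be fixed.

The expanders of Guruswami et al. [2009] give a bipartite graph with left side $\{0,1\}^m$, left degree $D=m^{O(1)}$, and $H^{1+\varepsilon}m^{O(1)}$ right vertices, in which any $H$ left vertices have at least $H$ neighbors. Neighbors are computable in time $m^{O(1)}$. Here and below, the exponents $O(1)$ depend on $\varepsilon$ but not on $c$.

Let $J$ consist of $m$ disjoint copies of the right side. For a prefix $p$ of level $i$, let $\Delta(p)$ be the neighborhood of $p0\cdots0$ in copy $i$. Put $k=mD$ and $M=\lfloor H/(2k)\rfloor$. The expansion property gives $(\ast)$.

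Each level of the verification makes at most $2HD$ lookups in $T$, which can be done together by sorting and merging. So the verification takes time $H^{1+\varepsilon}m^{O(1)}$ on a multitape Turing machine. A computation of length $\tau$ has a circuit of size $O(\tau\log\tau)$ [Pippenger and Fischer, 1979]. Introducing one variable per gate gives a formula $\psi$, and hence a graph, with $|V|\le H^{1+\varepsilon}m^{O(1)}$. For sufficiently large $c$,

$$|V|^{1-\varepsilon}\le H^{1-\varepsilon^2}m^{O(1)}\le M.$$

The reduction takes polynomial time, and Lemma 6 completes the proof. ■

**Proof of Theorem 4.** Let $r$ be a large constant, and pad $m$ to a multiple of $r$. Let $q$ be the smallest power of two with $(rmq)^a\le q/(8r)$; then $q=m^{O(1)}$. Put

$$n=rmq,\qquad M=t=\lfloor n^a\rfloor,\qquad k=rm,\qquad H=2rq.$$

We have $2kM\le mq/4$. Minimality of $q$ gives $t\ge q/(32r)$, so $n/t\le32r^2m$.

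Let $J=\{1,\dots,r\}\times\{1,\dots,m\}\times\{1,\dots,q\}$. Draw a function $h$ with values in $\{1,\dots,q\}$ from an $mH$-wise independent family. A random polynomial over a field of characteristic two gives such a function with a description of polynomial size. For a prefix $p$ of level $i$, put

$$\Delta(p)=\{(i,j,h(p,j))\mid 1\le j\le m\}.$$

Fix $T$ with $|T|<mq/4$. By the inequality of arithmetic and geometric means, $\Pr(\Delta(p)\subseteq T)\le4^{-m}$. The events for $H$ distinct prefixes are independent. Since $mH=2n$, property $(\ast)$ fails with probability at most

$$2^n\cdot r\cdot2^{mH}\cdot4^{-mH}=r2^{-n}.$$

Apply Lemma 6. As the template, take the negated incidence vectors of the sets $V\setminus\{y_j\mid j\in T\}$ for $T\subseteq J$. Its dimension is $|J|=n$, and the instance has size $L=2^{O(m/r)}|\phi|^{O(1)}$. When $(\ast)$ holds, a solution of the $t$-dilated MVVIP has positive violation exactly when the answer to $\phi$ is YES.

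An algorithm with running time $2^{o(n/t)}L^{O(1)}$ would thus solve $\exists\forall$-SAT in time $2^{o(m)+O(m/r)}|\phi|^{O(1)}$. The constant in $O(m/r)$ does not depend on $r$, so a large enough $r$ contradicts the hypothesis. ■

## 6 Conclusions

For bounded MILPs and templates, the cost of the second level in separation is governed by the ratio between the dimension of the template and the permitted growth of its coefficients. Growth slightly above the dimension reduces separation to polynomially many single-level programs. Growth $n^{1-\varepsilon}$ can leave it $\Sigma_2^P$-hard. In between, the worst-case exponent is $n/t$ up to logarithmic factors. The matching lower bound is unconditional in the oracle model, and rests on the second-level exponential time hypothesis for explicit instances.

Several questions remain. We have not optimized the factor $\lambda^6$, and sharper forms of (F1), such as those of Bizeul [2026], can be substituted in the proof. We do not know whether the factor can be removed, or whether the algorithm can be derandomized. Finally, the algorithm is a complexity result and is not designed for computation. Whether moderate dilation helps in practical separation routines is untested.
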